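# Sliding Mode Control of Two-Level Quantum Systems with Unsharp Measurements: The Exact Threshold for Zero Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliding mode scheme of Dong and Petersen holds a qubit at fidelity at least $1-p_0$ by periodic projective measurements, each of which may collapse it out of this domain. We determine how far the scheme can be improved by adaptive unsharp (Lüders) measurements with period $T$ and unrestricted Hamiltonian feedback, when the Hamiltonian uncertainty has arbitrary direction and size at most $\epsilon$. Failure can be excluded for all time if and only if $T\le T^*$. We give $T^*$ in closed form, and $\epsilon T^*\sim\frac{16}{27}p_0^{3/2}$ as $p_0\to0$.

For uncertainties that may depend on past outcomes, this threshold is abrupt. For small $p_0$, once $T$ exceeds $T^*$ by a relative amount of order $\sqrt{p_0}$, the optimal failure rate equals that of projective measurements to leading order. For $p_0\le1/16$, we find the optimal rate exactly on a range of periods that includes the one proposed by Dong and Petersen.

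## I. INTRODUCTION

Measurement-based feedback is a basic tool for protecting quantum states, and its robustness to model errors is an active subject [1], [2]. Dong and Petersen [3] proposed a sliding mode design for a qubit whose Hamiltonian contains an uncertainty bounded by $\epsilon$. Measuring $\sigma_z$ with the period

$$T^{(1)}=\epsilon^{-1}\arccos(1-2p_0)$$

keeps the fidelity with $|0\rangle$ at least $1-p_0$ between measurements. Each measurement, however, expels the state from this domain with probability up to $p_0$. Later work treated uncertainties during recovery and in the free Hamiltonian [4], as well as decoherence [5], [6]. For the fidelity domain, these designs retain projective measurements and a positive probability of failure. This probability is identified in [3] as a difference between quantum and classical sliding modes.

We ask whether failure is unavoidable, and how rare it can be made for a given period. The ingredients of our controllers are known. Finite-strength measurements transverse to the state were studied in [7], [8]. The closest construction is that of Brańczyk et al. [9], who showed that a weak measurement followed by an outcome-dependent rotation optimally corrects two nonorthogonal states after dephasing. We also use the unambiguous discrimination measurement of [10]. Measurement timing, measurement bases and coherent controls for the Zeno effect have been optimized in [11]–[13]. The criteria in [7]–[13] are averaged quantities or probabilities for a given model. Our criterion is that the conditional state stay in the domain at all times under the worst uncertainty.

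We obtain three results, whose converse parts cover all adaptive strategies built from Lüders measurements and Hamiltonian control.

1. For every $p_0$, we find the largest period $T^*$ at which failure can be excluded. A relay controller attains it.
2. For $p_0\le1/16$ and $8p_0T^{(1)}\le T\le T^{(1)}$, the failure rate of [3] can be multiplied by $(1-2p_0)/(1-p_0)$, and by no smaller factor.
3. For small $p_0$, the optimal rate rises from zero to nearly the full projective rate within a window of relative width $O(\sqrt{p_0})$ above $T^*$.

The lower bounds in the last two results allow the uncertainty to depend on earlier outcomes.

Section II formulates the problem. Section III gives the controllers, the theorems and an example. The proofs occupy Section IV and the Appendix, and Section V concludes.

## II. SLIDING MODE DOMAIN AND PROBLEM FORMULATION

### A. Quantum Control Model

Let $I_k=\sigma_k/2$. As in [3, Sec. II], the Hamiltonian is

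$$H(t)=I_z+\sum_{k=x,y,z}\big(u_k(t)+\epsilon_k(t)\big)I_k,\qquad |\boldsymbol\epsilon(t)|\le\epsilon ,$$

where $\boldsymbol\epsilon=(\epsilon_x,\epsilon_y,\epsilon_z)$ is unknown. The controls $u_k$ are locally integrable and have no amplitude bound. The initial state is $|0\rangle$, with Bloch vector $\mathbf z$. The uncertainty acts at all times, including while the control is on.

Let $d$ denote the angle between Bloch vectors, so that $|\langle\psi|\chi\rangle|=\cos(d(\psi,\chi)/2)$. A *cap* is a closed ball for $d$. We write $\psi^\perp$ for a unit vector orthogonal to $\psi$.

In the frame rotating with the known part of $H$, the Bloch vector obeys $\dot{\mathbf s}=\tilde{\boldsymbol\epsilon}\times\mathbf s$, where $\tilde{\boldsymbol\epsilon}$ is any function bounded by $\epsilon$. This gives the following fact.

**(R)** In the rotating frame, the uncertainty can produce exactly the paths of speed at most $\epsilon$.

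### B. Sliding Mode Domain and Measurements

For $0<p_0<1$, the sliding mode domain is

$$\mathcal D=\{\psi:|\langle0|\psi\rangle|^2\ge1-p_0\}.$$

It is the cap about $\mathbf z$ of radius $\theta=\arccos(1-2p_0)=\epsilon T^{(1)}$.

Measurements occur at the times $T,2T,\dots$, and we put $\delta=\epsilon T$. A measurement is a finite family of nonzero matrices $E_k\ge0$ with $\sum_kE_k=I$. We use the Lüders rule: with $M_k=\sqrt{E_k}$, outcome $k$ has probability $\|M_k\psi\|^2$ and leaves the state $M_k\psi/\|M_k\psi\|$. Projective measurements are included.

*Remark 1.* Every Kraus operator is a positive operator followed by a unitary. Following [7], [8], we regard the first factor as the measurement and the second as feedback, and we require the state to lie in $\mathcal D$ between the two. This restriction is essential. Without it, the reset operators $|0\rangle\langle k|$ would make the notion of failure in [3] vacuous.

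### C. Problem Formulation

A *strategy* chooses the control and the measurement of each period as functions of the record of earlier outcomes. An *uncertainty* chooses the function $\boldsymbol\epsilon(\cdot)$ on each period in the same way. This includes fixed functions of time and errors induced by the applied control.

A *failure* occurs if the state is outside $\mathcal D$ at any instant, including immediately before or after a measurement. A strategy is *failure-free* if failure has probability zero for every uncertainty. The optimal survival probability and the optimal failure rate per period are

$$V_N=\sup_{\text{strategy}}\ \inf_{\text{uncertainty}}\Pr[\text{no failure in }N\text{ periods}],\qquad q(T)=1-\limsup_{N\to\infty}V_N^{1/N}.$$

If $T>T^{(1)}$, then by (R) the states reachable in the first period do not fit in $\mathcal D$, so $V_1=0$. If $T\le T^{(1)}$, then by (R) the projective scheme of [3] has worst-case failure rate $\sin^2(\epsilon T/2)$.

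## III. SLIDING MODE CONTROL BASED ON UNSHARP MEASUREMENTS

### A. General Method

Our controllers use one fixed measurement, with outcomes that include $+$ and $-$, and one angle $\alpha$.

1. Set $u_x=0$ and $u_z=-1$ throughout, and $u_y=0$ in the first period.
2. Measure at the end of each period.
3. After the outcome $\pm$, hold $u_y=\mp\alpha/T$ for the next period.

Let $\operatorname{gd}a=\arcsin(\tanh a)$. For $p_0<1/2$, put

$$h=\operatorname{artanh}(\sin\theta),\qquad R_*=\operatorname{gd}(h/3),\qquad \tau=\tan(\theta/2).$$

**Design A** measures $\sigma_x$ unsharply:

$$E_\pm=\tfrac12\big(I\pm\tanh(2h/3)\,\sigma_x\big),\qquad \alpha=(\theta+R_*)/2 .$$

For $p_0\ge1/2$, it uses $E_\pm=\frac12(I\pm\sigma_x)$ and $\alpha=\pi/2$.

**Design B**, for $p_0<1/2$, uses the measurement of [10]:

$$E_\pm=\tfrac12(|0\rangle\pm\tau|1\rangle)(\langle0|\pm\tau\langle1|),\qquad E_{\rm f}=(1-\tau^2)|1\rangle\langle1|,\qquad\alpha=\theta .$$

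### B. The Limits on the Measurement Period $T$

**Theorem 1.** *A failure-free strategy exists if and only if $T\le T^*$, where*

$$T^*=\frac{3\operatorname{gd}(h/3)-\theta}{2\epsilon}\quad\text{if }p_0<\tfrac12,\qquad\quad T^*=T^{(1)}\quad\text{if }p_0\ge\tfrac12 .$$

*Design A is failure-free for $T\le T^*$. The threshold is unchanged if the uncertainty is restricted to fixed functions of time.*

Since $\theta=\operatorname{gd}h$ and $\operatorname{gd}a=a-a^3/6+O(a^5)$, we have

$$\delta^*:=\epsilon T^*=\tfrac2{27}\theta^3+O(\theta^5)=\tfrac{16}{27}p_0^{3/2}\big(1+O(p_0)\big).\tag{1}$$

The next two theorems concern longer periods, and use the full class of uncertainties of Section II.C.

**Theorem 2.** *Let $p_0\le1/16$ and $8p_0T^{(1)}\le T\le T^{(1)}$. Then*

$$q(T)=\frac{1-2p_0}{1-p_0}\,\sin^2\frac{\epsilon T}2 ,$$

*and Design B attains this rate. Moreover, for every $N$,*

$$(1-q(T))^N\le V_N\le(1-2p_0)^{-2}(1-q(T))^N .$$

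**Theorem 3.** *There are absolute constants $C,\bar p>0$ such that, if $p_0\le\bar p$ and $(1+C\sqrt{p_0})\,T^*\le T\le T^{(1)}$, then*

$$(1-C\sqrt{p_0})\sin^2\frac{\epsilon T}2\ \le\ q(T)\ \le\ \sin^2\frac{\epsilon T}2 .$$

Table I collects the results. For small $p_0$ and periods outside a narrow window, either failure can be eliminated or the projective scheme is almost optimal.

**Table I.** The optimal failure rate relative to that of [3].

| Period | Condition | $q(T)/\sin^2(\epsilon T/2)$ |
|---|---|---|
| $T\le T^*$ | $0<p_0<1$ | $0$ |
| $(1+C\sqrt{p_0})T^*\le T\le T^{(1)}$ | $p_0\le\bar p$ | $1-O(\sqrt{p_0})$ |
| $8p_0T^{(1)}\le T\le T^{(1)}$ | $p_0\le1/16$ | $(1-2p_0)/(1-p_0)$ |

*Remark 2.* Theorem 1 of [3] takes $\epsilon_z=0$. Replacing $\boldsymbol\epsilon$ by $\boldsymbol\epsilon-(\epsilon_z/s_z)\mathbf s$, where $\mathbf s$ is the current Bloch vector, removes the $z$ component without changing the motion. It increases the norm by at most the factor $1/s_z$. Hence, for $p_0<1/2$, the zero-failure threshold of that class lies between $T^*$ and $T^*/(1-2p_0)$, and it also satisfies (1).

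### C. An Illustrative Example

Take $p_0=0.01$ and $\epsilon=0.02$, as in [3]. At $T^{(1)}\approx10.017$, the projective scheme has failure rate $0.01$. By Theorem 2, the best possible rate at this period is approximately $0.009899$.

Design A never fails at $T^*\approx0.030$. It uses $E_\pm\approx\frac12(I\pm0.134\,\sigma_x)$ and $|u_y|\approx4.45$. No increase in control amplitude permits a longer failure-free period.

## IV. PROOF OF THEOREMS

For Theorem 1, we follow the cap of possible states along one unfavorable record. For Theorems 2 and 3, we randomize the uncertainty and show that a potential comparable to the survival probability decays geometrically. Theorem 2 needs only two possible states at a time. Theorem 3 needs a whole circle of them.

We first record a property of the relay law. Suppose that after the outcome $\pm$ the state is within distance $r$ of $(\pm\sin\alpha,0,\cos\alpha)$. The control moves this point to $\mathbf z$ at constant speed. By (R), at time $t$ into the period,

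$$d(\mathbf s,\mathbf z)\le\alpha(1-t/T)+r+\epsilon t\le\max\{\alpha+r,\ r+\delta\}.\tag{2}$$

In particular, the distance is at most $r+\delta$ at the next measurement.

### A. Proof of Theorem 1

An invertible $E\ge0$ is proportional to $I+\tanh b\;\mathbf u\cdot\sigma$, with $b\ge0$ and $|\mathbf u|=1$. In its eigenbasis, $\sqrt E\propto\operatorname{diag}(e^{b/2},e^{-b/2})$. Thus $\sqrt E$ acts as a dilation in a stereographic coordinate and maps caps to caps. Taking $\mathbf u$ as the pole, it preserves meridians and sends latitude $\operatorname{gd}a$ to latitude $\operatorname{gd}(a+b)$.

**Lemma 4.** *Let $p_0<1/2$ and $\mathbf u\cdot\mathbf z\le0$. If $\sqrt E$ maps a cap in $\mathcal D$ of radius $R$ onto a cap in $\mathcal D$ of radius $r$, then $R-r\le\delta^*$.*

*Proof.* Take a great circle through $\pm\mathbf u$ and the center of the first cap. Reflection in its plane commutes with the map, so the circle also contains the center of the second cap. The two caps cut out arcs of lengths $2R$ and $2r$ on it.

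We have $\mathbf u\notin\mathcal D$. If the first arc contains $-\mathbf u$, both of its ends move away from $-\mathbf u$, and $r\ge R$. Otherwise it lies on one meridian, between latitudes $\operatorname{gd}a_1\le\operatorname{gd}a_2$, and

$$2(R-r)=F(a_1)-F(a_2),\qquad F(a)=\operatorname{gd}(a+b)-\operatorname{gd}a .$$

Since $\operatorname{gd}'=\operatorname{sech}$, the function $F$ is nondecreasing up to $-b/2$ and nonincreasing afterwards. If $a_2\le-b/2$, then again $r\ge R$.

Suppose $a_2>-b/2$. Every point of $\mathcal D$ has latitude at most $\theta$, because $\mathbf u\cdot\mathbf z\le0$. Hence $a_2\le h-b$, so $b<2h$, and

$$2(R-r)\le F(-b/2)-F(h-b)=2\operatorname{gd}(b/2)+\operatorname{gd}(h-b)-\theta .$$

The derivative in $b$ is $\operatorname{sech}(b/2)-\operatorname{sech}(h-b)$. It is positive on $[0,2h/3)$ and negative on $(2h/3,2h)$. The maximum is therefore $3R_*-\theta=2\delta^*$. ∎

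*Sufficiency.* Let $p_0<1/2$. Under the outcome $+$ of Design A, the cap of radius $R_*$ about $\mathbf z$ has $a_{1,2}=\mp h/3$, and these values move to $h/3$ and $h$. Its image has center $(\sin\alpha,0,\cos\alpha)$ and radius $r=(\theta-R_*)/2$. The outcome $-$ is symmetric.

Now $\alpha+r=\theta$, and $r+\delta\le R_*<\theta$ when $\delta\le\delta^*$. By (2) and induction, the state is within $R_*$ of $\mathbf z$ before every measurement and never leaves $\mathcal D$. For $p_0\ge1/2$, apply (2) with $r=0$ and $\alpha=\pi/2\le\theta$.

*Necessity.* The case $p_0\ge1/2$ was settled in Section II.C. Let $p_0<1/2$ and fix a strategy that never fails for any fixed function $\boldsymbol\epsilon(\cdot)$. We construct a record and caps $C_j$ of radius $r_j$, starting from $C_0=\{\mathbf z\}$. Every point of $C_j$ will be the state after the first $j$ outcomes of this record, with positive probability, for some such function.

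By (R), the possible states before the next measurement include a cap of radius $r_j+\delta$, which must lie in $\mathcal D$. Since $\sum_k\operatorname{tr}(E_k\sigma_z)=0$, some outcome has $\operatorname{tr}(E_k\sigma_z)\le0$. If this $E_k$ had rank one, it would occur with positive probability from all but at most one point of the cap, and it would leave a state outside $\mathcal D$. So it is invertible.

Append this outcome to the record, and let $C_{j+1}\subset\mathcal D$ be the image cap. Lemma 4 gives $r_{j+1}\ge r_j+\delta-\delta^*$. As $r_j\le\theta$ for all $j$, we conclude that $\delta\le\delta^*$. ∎

### B. Proof of Theorem 2

An *ensemble* is a finite measure on states, whose mass represents the probability of a branch of the process. A measurement divides an ensemble into one ensemble per outcome. The next lemma uses the splitting idea from repeated games with incomplete information [14].

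**Lemma 5.** *Let $\mathcal F$ be a family of ensembles that is closed under scaling and contains the point masses. Let $W$ be a potential on $\mathcal F$ that scales with mass, equals the mass on point masses, and is at least $W_0>0$ times the mass. Suppose that, for each $\nu\in\mathcal F$, each control and each measurement, one can*

1. *move the states, possibly at random, by at most $\delta$ in the rotating frame, and then*
2. *for each outcome, discard some or all of the mass that has failed, and write the rest as a sum or integral of members of $\mathcal F$,*

*so that the total new potential is at most $\lambda W(\nu)$. Then $V_N\le\lambda^N/W_0$.*

*Proof.* Fix a strategy. A randomized uncertainty can compute the actual state from the record and its own past choices. It carries out step 1. In step 2, it draws the label of a member with its conditional probability given the actual state and the outcome.

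By induction, each member is the unnormalized law of the state on the corresponding branch of outcomes and labels. The strategy's next action is fixed on that branch, so the hypothesis applies again. After $N$ periods the total potential is at most $\lambda^N$, and the remaining mass is at most $\lambda^N/W_0$.

All discarded runs have failed. The bound therefore holds for the survival probability averaged over the random choices, and hence for some realization of them. ∎

Put $c=\cos\theta=1-2p_0\ge7/8$ and $\lambda=1-(1-\tau^2)\sin^2(\delta/2)$. Note that $1-\tau^2=c/(1-p_0)$.

In Design B, (2) applies with $r=0$. Only the outcome $\rm f$ causes failure, and its probability is at most $1-\lambda$. Hence $V_N\ge\lambda^N$.

For the converse, let $\mathcal F$ consist of *pairs*: two equally weighted states at distance $2r$, with $0\le r\le\theta$. The potential per unit mass is

$$W(r)=\lambda^{-1}\Big[1-(1-\tau^2)\sin^2\frac{r+\delta}2\Big].$$

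Then $W(0)=1$ and $W(r)\ge\lambda W(r)\ge c^2$.

Move each state by $\delta$ directly away from the other, in arbitrary opposite directions if $r=0$. This gives states $\psi_\pm$ at distance $2R$, where $R=r+\delta$. If one of them is outside $\mathcal D$, discard it. The new potential is then at most $1/2\le\lambda W(r)$.

Otherwise $R\le\theta$. With suitable phases,

$$\psi_\pm=\sqrt{1-B}\,n\pm\sqrt B\,n^\perp,\qquad B=\sin^2(R/2)\le p_0 .$$

Fix an outcome with operator $M$, and put $a_\pm=\|M\psi_\pm\|^2$. Let $D$ be its probability $(a_++a_-)/2$ minus its new potential. We claim that

$$D\ge B\operatorname{tr}(\Gamma M^2),\qquad\Gamma=|1\rangle\langle1|-\tau^2|0\rangle\langle0| .\tag{3}$$

Summing (3) over the outcomes bounds the new potential by $1-B(1-\tau^2)=\lambda W(r)$. The theorem then follows from Lemma 5 with $W_0=c^2$.

Say that $\psi_\pm$ *survives* if $a_\pm>0$ and its image is in $\mathcal D$. Two states of $\mathcal D$ have overlap at least $c$. Since $M$ is Hermitian, survival of $\psi_+$ implies

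$$\sqrt{a_-}\ge|\langle\psi_+|M\psi_-\rangle|=|\langle M\psi_+|\psi_-\rangle|\ge c\sqrt{a_+}.\tag{4}$$

*Case 1: neither state survives.* The average state is at least $BI$. Thus $D\ge B\operatorname{tr}M^2$, which implies (3).

*Case 2: only one state, say $\psi_+$, survives.* Here $D=a_-/2$. Expressing $n$ and $n^\perp$ through $\psi_\pm$ and using (4), we get

$$B\operatorname{tr}(\Gamma M^2)\le B\langle1|M^2|1\rangle\le\frac{(\sqrt{a_-}+\sqrt{p_0a_+})^2}{4(1-B)}\le\frac4{15}\Big(\frac97\Big)^2a_-\le\frac{a_-}2 .$$

*Case 3: both states survive.* Assume $a_+\ge a_-$, and let the images be at distance $2r'\le2\theta$. Split their ensemble into a pair of mass $a_-$ and a point mass. With $Z=a_-\sin r'$,

$$D=\frac{a_-(1-\tau^2)}{\lambda}\Big(\cos\delta\,\sin^2\frac{r'}2+\frac{\sin\delta\sin r'}2\Big)\ge\frac{cZ\,(c\sin r'+2\sin\delta)}{4(1-p_0)} .\tag{5}$$

Put $\mu=\det M/a_+$. Choosing the phase of $\chi^\perp$ suitably, write

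$$M\psi_+=\sqrt{a_+}\,\chi,\qquad M\psi_+^\perp=\sqrt{a_+}\,(g\chi+\mu\chi^\perp).$$

Hermiticity gives $g\langle\psi_+|\chi\rangle+\mu\langle\psi_+|\chi^\perp\rangle=\langle\chi|\psi_+^\perp\rangle$, so $|g|\le(1+\mu)\tan\theta$. Since $\chi\in\mathcal D$, we have $\langle\chi|\Gamma|\chi\rangle\le0$ and $|\langle\chi|\Gamma|\chi^\perp\rangle|\le\tau$. Also $\Gamma\le I$. Therefore

$$\operatorname{tr}(\Gamma M^2)\le a_+\big[(1+\kappa)\mu^2+\kappa\mu\big],\qquad\kappa=2\tau\tan\theta=4p_0/c .$$

Taking the determinant of $[M\psi_+,M\psi_-]$ gives $a_+\mu\sin R=\sqrt{a_+a_-}\sin r'$. Hence $a_+\mu^2\sin^2R=Z\sin r'$ and, by (4), $a_+\mu\sin^2R\le Z\tan\theta$. As $B\le\sin^2R/(4(1-p_0))$,

$$B\operatorname{tr}(\Gamma M^2)\le\frac{Z\,[(1+\kappa)\sin r'+\kappa\tan\theta]}{4(1-p_0)} .$$

In view of (5), it remains to check that

$$2c\sin\delta\ge(1-c^2+\kappa)\sin r'+\kappa\tan\theta .$$

The right side is at most $4p_0(1+c^{-1}+c^{-2})\sin\theta\le\frac{676}{49}p_0\sin\theta$. Since $8p_0\theta\le\delta\le\theta$, concavity gives $\sin\delta\ge8p_0\sin\theta$. The left side is therefore at least $14p_0\sin\theta$, which is larger. ∎

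### C. Proof of Theorem 3

The projective scheme gives the upper bound. By Theorem 2, we may assume $\delta\le8p_0\theta\le2\theta^3$. In this subsection and the Appendix, $\theta$ is smaller than a suitable absolute constant, and all implied constants are absolute.

Let $\xi_\phi=(1,e^{i\phi})^T$. A nonzero $2\times2$ matrix $X$ defines a *ring*, the ensemble that gives the normalized state $X\xi_\phi$ the weight $\|X\xi_\phi\|^2d\phi/2\pi$. Its unnormalized average state is $XX^\dagger$, and its mass is $P=\operatorname{tr}XX^\dagger$. Outcome $k$ of a measurement produces the ring $X_k=M_kX$.

The matrix $S=X\sigma_zX^\dagger$ has nonpositive determinant. We can therefore write

$$S=\tfrac w2(\cos r\,I+\mathbf n\cdot\sigma),\qquad w\ge0,\quad r\in[0,\pi],\quad|\mathbf n|=1 .$$

Here $w$ is the trace norm of $S$, so $Q:=P-w\ge0$. Call the ring *regular* if $P\le(1+\theta)w$ and its mass outside $\mathcal D$ is at most $\theta P$.

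If $X$ is invertible, diagonalizing $S$ gives

$$X=\sqrt w\;U\operatorname{diag}\big(\cos\tfrac r2,\sin\tfrac r2\big)\,G,\qquad U\text{ unitary},\quad G\sigma_zG^\dagger=\sigma_z .\tag{6}$$

Then also $G^\dagger\sigma_zG=\sigma_z$, so $G\xi_\phi=g(\phi)\xi_{\phi'}$ for a scalar $g(\phi)$ and an angle $\phi'$. The ring thus lies on the circle with center $\mathbf n$ and radius $r$, and it has weight $w|g|^2d\phi/2\pi$. If $X$ is singular and $w>0$, the ring is a point mass, at $\mathbf n$ with $r=0$ or at $-\mathbf n$ with $r=\pi$.

**Lemma 6.** *For a regular ring, let $(\bar{\mathbf n},\bar r)$ be whichever of $(\mathbf n,r)$ and $(-\mathbf n,\pi-r)$ has $\bar r\le\pi/2$. Then $\bar r\le\theta$, $\bar{\mathbf n}\in\mathcal D$, and $d(\bar{\mathbf n},\mathbf z)+\bar r\le\theta+O(\theta^2)$.*

*Proof.* The singular case is immediate. In (6), $|\det G|=1$ and $\operatorname{tr}GG^\dagger=2P/w\le4$, so $|g|\ge1/2$. Since $|d\phi'/d\phi|=|g|^{-2}$, the density of the ring with respect to $d\phi'/2\pi$ is $w|g|^4\ge P/32$.

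Thus at most a fraction $32\theta$ of the circle lies outside $\mathcal D$. Two diametrically opposite points of the circle then lie in the convex cap $\mathcal D$, which proves the first two claims. Every point of the circle is within $O(\theta\bar r)$ of $\mathcal D$, which proves the third. ∎

The next lemma is proved in the Appendix. Subscripts $k$ refer to the ring $X_k$.

**Lemma 7.** *Let $X$ be regular, with radius $R\in(0,\theta]$. Let $m$ be the state with Bloch vector $\mathbf m=(-n_x,-n_y,n_z)$, and put*

$$\beta=\sin^2\tfrac R2,\quad B=w\beta,\quad\beta_k=\sin^2\tfrac{r_k}2,\quad B_k=w_k\beta_k,\quad e_k=\|M_km^\perp\|^2 .$$

*If $X_k$ is regular, then $r_k\le\theta$ and*

$$Be_k-B_k\le w_k\big[\beta(\theta-R)^2+O(\theta^3\beta+\theta^2|\beta_k-\beta|)\big].$$

We apply Lemma 5 to the invertible regular rings with $r\le\theta$, together with the point masses. A point mass is represented by (6) with $r=0$ and $G=I$, so that $Q=0$. Define

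$$W=P-\gamma\Phi,\qquad\Phi=w\,f\big(\sin^2\tfrac r2\big)-4\theta Q,$$

where $f(\beta)=\beta+\beta^2/\theta$ and $\gamma^{-1}=(1+4\theta)(1+9\theta)$. On this family $W=(1+O(\theta^2))P$, and $W=P$ on point masses.

*Step 1: the motion.* Start from a member $X_0$ of radius $r$. Move every state by $\delta$ away from the center, in a uniformly random direction if $r=0$. In (6), this replaces $r$ by $R=r+\delta$, while the control changes only $U$. The resulting ring $X$ has the same $P$, $w$ and $Q$.

If $X$ is not regular, discard its mass outside $\mathcal D$ and split everything else into point masses. The new potential is at most $(1-\theta)P\le(1-\theta/2)W(X_0)$, which is more than we need.

So let $X$ be regular. By Lemma 6, $R\le\theta$ and $\mathbf n,\mathbf m\in\mathcal D$. Since $f'\ge1$,

$$\Phi(X)-\Phi(X_0)\ge w\sin\frac\delta2\,\sin\Big(r+\frac\delta2\Big)\ge w(1-\theta^2)\Big(\frac{r\delta}2+\frac{\delta^2}4\Big).\tag{7}$$

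*Step 2: the splitting.* Let $\mathcal G$ be the set of outcomes for which $X_k$ is regular, and let $\mathcal B$ be the set of the others. For $k\in\mathcal G$, keep $X_k$. If $r_k=0$, pass to the representation with $Q=0$, which cannot increase $W$. For $k\in\mathcal B$, discard the mass $K_k$ outside $\mathcal D$ and split the rest into point masses. With $K=\sum_{\mathcal B}K_k$, the new potential is at most

$$P-K-\gamma\sum_{\mathcal G}\Phi(X_k).\tag{8}$$

*Step 3: a balance inequality.* Put

$$L=B-\sum_{\mathcal G}B_k,\qquad\Sigma=\sum_{\mathcal G}w_k(\beta_k-\beta)^2 .$$

The least eigenvalue of $S$ is $-B$, with eigenvector $n^\perp$, and that of $S_k=M_kSM_k$ is $-B_k$. From $S\ge-B|n^\perp\rangle\langle n^\perp|$ we get $B_k\le B\|M_kn^\perp\|^2$, and so $\sum_kB_k\le B$. Moreover, $w=\operatorname{tr}S+2B$, $\sum_k\operatorname{tr}S_k=\operatorname{tr}S$ and $\sum_kP_k=P$. It follows that

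$$L\ge0,\qquad\sum_kw_k\le w,\qquad\sum_kQ_k\le Q+2L .$$

The identity $w_k\beta_k^2=2\beta B_k-\beta^2w_k+w_k(\beta_k-\beta)^2$ and the bound $2\beta/\theta\le\theta$ give

$$\sum_{\mathcal G}w_kf(\beta_k)\ge wf(\beta)-(1+\theta)L+\Sigma/\theta .$$

Combining these inequalities,

$$\sum_{\mathcal G}\Phi(X_k)\ge\Phi(X)-(1+9\theta)L+4\theta\sum_{\mathcal B}Q_k+\Sigma/\theta .\tag{9}$$

*Step 4: the outcomes in $\mathcal B$.* The least eigenvalue of $XX^\dagger$ is at least

$$\det(XX^\dagger)/P=wB(1-\beta)/P\ge(1-2\theta)B .$$

Every $\psi\in\mathcal D$ satisfies $|\langle m^\perp|\psi\rangle|^2\le\theta^2$. Therefore

$$(1-2\theta)Be_k\le\langle m^\perp|X_kX_k^\dagger|m^\perp\rangle\le K_k+\theta^2P_k .$$

For $k\in\mathcal B$, the failure of regularity implies $\theta P_k\le K_k+2Q_k$. Hence $Be_k\le(1+4\theta)K_k+3\theta Q_k$.

Since $\sum_ke_k=1$, we have $L=\sum_{\mathcal B}Be_k+\sum_{\mathcal G}(Be_k-B_k)$. Using $3(1+9\theta)\le4$, inequality (9) becomes

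$$\frac K\gamma+\sum_{\mathcal G}\Phi(X_k)\ge\Phi(X)-\Lambda,\qquad\Lambda=(1+9\theta)\sum_{\mathcal G}(Be_k-B_k)-\frac\Sigma\theta .\tag{10}$$

*Step 5: the outcomes in $\mathcal G$.* We use Lemma 7 in two ways. First, $\sum_{\mathcal G}w_k|\beta_k-\beta|\le2B$, so

$$\Lambda\le C_1w\theta^2(r^2+\delta^2).\tag{11}$$

Second, $A\theta^2|y|-y^2/\theta\le A^2\theta^5/4$ for all $A$ and $y$, and $R(\theta-R)^2\le4\theta^3/27$. With (1) and $R=r+O(\theta^3)$, these give

$$\Lambda\le w\big[\tfrac14R^2(\theta-R)^2+O(\theta^5)\big]\le w\big[\tfrac12r\delta^*+O(\theta^5)\big].\tag{12}$$

Choose an absolute constant $c_1>0$ with $C_1c_1\theta^3\le\delta^*/2$. Use (11) when $r\le c_1\theta$ and (12) otherwise. In both cases,

$$\Lambda\le w\big[\tfrac12(1+C_2\theta)\,r\delta^*+C_2\theta^2\delta^2\big].\tag{13}$$

*Step 6: conclusion.* Since $\theta=O(\sqrt{p_0})$, a sufficiently large $C$ in the theorem ensures that $(1-\theta^2)\delta\ge(1+C_2\theta)\delta^*$. By (7), (10) and (13), the new potential (8) is then at most

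$$W(X_0)-(1-O(\theta))\frac{w\delta^2}4\le\Big[1-(1-O(\theta))\sin^2\frac\delta2\Big]W(X_0),$$

where we used $W(X_0)=(1+O(\theta))w$. Lemma 5 completes the proof. ∎

## V. CONCLUSIONS

Collapse out of the sliding mode domain can be avoided. An unsharp transverse measurement and a relay control keep the qubit in the domain on every trajectory, and among strategies with Lüders measurements they do so with the longest possible period. For small $p_0$, this period is about $8p_0/27$ times that of [3]. At slightly longer periods, and against uncertainties that may depend on past outcomes, projective measurements are already optimal to leading order.

We have not determined $q(T)$ inside the transition window or computed the constants in Theorem 3. Other open cases are the optimal rate above $T^*$ for uncertainties that cannot depend on the record, inefficient measurements, and systems with more than two levels.

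## APPENDIX: PROOF OF LEMMA 7

Write $M=M_k$, and use primes for the quantities of $X_k$. The Cayley–Hamilton theorem for $MS$ gives

$$S'=MSM=\operatorname{tr}(MS)\,M-\det M\cdot\tfrac w2(\cos R\,I-\mathbf n\cdot\sigma).$$

Taking determinants in $S'=MSM$ gives $w'\sin r'=w\det M\sin R$. Hence

$$\operatorname{tr}(MS)\,M=\frac{w'}{2\sin R}\Big[\sin(R+r')\,I+(\mathbf n'\sin R-\mathbf n\sin r')\cdot\sigma\Big].\tag{14}$$

Multiplying by $S$ and taking the trace, we obtain

$$\big(\operatorname{tr}MS\big)^2=\tfrac12ww'\big[\cos(R+r')+\mathbf n\cdot\mathbf n'\big].\tag{15}$$

Regularity gives $w'>0$ and, by Lemma 6, $\mathbf n\in\mathcal D$. If $r'>\pi/2$, Lemma 6 would give $r'\ge\pi-\theta$ and $-\mathbf n'\in\mathcal D$, making (15) negative. Thus

$$r'\le\theta,\qquad\mathbf n'\in\mathcal D,\qquad d(\mathbf n',\mathbf z)\le\theta-r'+O(\theta^2).$$

Square (14), divide by (15), and take the expectation in $m^\perp$. The result is $Be_k=w'J(R)$, where

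$$J(s)=\frac{|\mathbf v(s)|^2}{8\cos^2(s/2)\,[\cos(s+r')+\mathbf n\cdot\mathbf n']},\qquad\mathbf v(s)=\mathbf m\sin(s+r')-\mathbf n'\sin s+\mathbf n\sin r' .$$

Let $0\le s\le\theta$. Since $\mathbf m,\mathbf n,\mathbf n'\in\mathcal D$, the following estimates hold.

- The $xy$ component of $\mathbf v$ is $O(\theta(s+r'))$, and its $z$ component is $O(s+r')$.
- The $xy$ component of $d\mathbf v/ds$ is $O(\theta)$, and its $z$ component is $O(\theta^2)$.
- The denominator of $J$ is $16+O(\theta^2)$, and its derivative is $O(\theta)$.

Consequently $dJ/ds=O(\theta^2(s+r'))$, and

$$J(R)=J(r')+O(\theta^2|\beta-\beta'|).$$

Put $\boldsymbol\Delta=\mathbf n-\mathbf n'$. Both $\mathbf m\cdot\boldsymbol\Delta$ and $|\boldsymbol\Delta|^2=2\,\mathbf n\cdot\boldsymbol\Delta$ are $O(\theta^2)$. Therefore

$$J(r')=\beta'\,\frac{4\cos^2r'+4\cos r'\;\mathbf m\cdot\boldsymbol\Delta+|\boldsymbol\Delta|^2}{4\cos^2r'-|\boldsymbol\Delta|^2}=\beta'\big[1+(\mathbf m+\mathbf n)\cdot\boldsymbol\Delta+O(\theta^4)\big].$$

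By the choice of $\mathbf m$,

$$(\mathbf m+\mathbf n)\cdot\boldsymbol\Delta=2n_z(n_z-n_z')\le2(1-n_z')\le(\theta-r')^2+O(\theta^3).$$

It follows that

$$Be_k-B_k\le w'\big[\beta'(\theta-r')^2+O(\theta^3\beta'+\theta^2|\beta-\beta'|)\big].$$

Finally, the derivative of $(\theta-s)^2\sin^2(s/2)$ with respect to $\sin^2(s/2)$ is $(\theta-s)^2-2(\theta-s)\tan(s/2)=O(\theta^2)$. We may therefore replace $(\beta',r')$ by $(\beta,R)$ in the terms $\beta'(\theta-r')^2$ and $\theta^3\beta'$, at a cost of $O(\theta^2|\beta-\beta'|)$. ∎
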